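# The Regret of Dueling Scalarized Thompson Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Preferential multi-objective Bayesian optimization seeks the Pareto front of several latent objectives using only a decision-maker's comparisons. Astudillo et al. (2024) introduced dueling scalarized Thompson sampling (DSTS) for this task and asked for its regret and convergence rate. We answer both questions for the unmodified algorithm, with Gaussian process priors on finite or continuous domains. The answer depends on the prior correlation $\chi$ between an objective's level and its differences, a quantity that can be changed without affecting preferences or the Pareto set. After $N$ queries, the Bayesian Pareto regret is $\widetilde O(N^{p}\gamma_N^{1-p})$, where $p=\max\{\chi,1/2\}$ and $\gamma_N$ is the maximum information gain. The exponent of $N$ is exact in the worst case, even with five designs. At any fixed confidence level and for every $\chi<1$, the regret is $\widetilde O(\sqrt{N\gamma_N})$. With $m$ objectives, the hypervolume deficit is then $\widetilde O(\sqrt{\gamma_N/N}+N^{-1/(m-1)})$, plus the bias of the augmented scalarization. Adding a constant to the kernel always achieves $p=1/2$.

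## 1 Introduction

In preferential Bayesian optimization (PBO), an algorithm shows designs to a decision-maker (DM) and learns which one the DM prefers. Astudillo et al. (2024) extended PBO to several conflicting objectives, such as the comfort and energy use of an exoskeleton. Their algorithm, DSTS, draws a random Chebyshev scalarization and shows the DM its maximizers under independent posterior samples. They proved asymptotic consistency on finite domains for a variant that keeps returning to a fixed reference design. Rates and regret bounds were left open.

There is an obstacle specific to this setting. Comparisons determine each objective only up to an additive constant, but the maximizer of a Chebyshev scalarization depends on these constants. Consider two incomparable designs whose differences are known in advance. The responses carry no information, yet the unknown constants decide which design has the larger scalarized value. Every algorithm then has linear scalarized regret, which is the quantity bounded in the usual analysis of scalarized Thompson sampling (Paria et al., 2020).

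We show that DSTS nevertheless finds the Pareto front quickly, and that the unidentifiable constants supply its exploration. Their posterior never contracts, so they keep moving the samples along the front. Difficulty arises when the levels of the objectives are correlated with their differences. The samples that reach a remote part of the front are then systematically wrong about which designs are good there.

Our contributions are the following.

- We bound the Bayesian Pareto regret of unmodified DSTS by $\widetilde O(N^p\gamma_N^{1-p})$, with $p=\max\{\chi,1/2\}$, and show that this exponent of $N$ cannot be improved (Theorems 1 and 2).
- At fixed confidence, we prove square-root regret and a hypervolume convergence rate whenever $\chi<1$. This covers all Matérn priors (Theorem 3).
- We show that adding a constant to the kernel gives $\widetilde O(\sqrt{N\gamma_N})$ Bayesian regret for every Gaussian prior with Hölder paths (Corollary 1). This is the order of the standard bound for observed objective values.
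- We show that the constants must be exponential in the inverse noise level (Theorem 4).

## 2 Related work

### 2.1 Preference-based optimization

Dueling Thompson sampling was analyzed by Sui et al. (2017) for independent arms and by Novoseller et al. (2020) for linear rewards. For single-objective kernel models, regret bounds were obtained by Xu et al. (2024), Pásztor et al. (2024) and Ben Yahmed et al. (2026). Kayal et al. (2025) reach order $\sqrt{N\gamma_N}$ by elimination, and Lazzaro et al. (2026) analyze a form of Thompson sampling. With one objective, additive constants do not move the maximizer, so the obstacle above is absent.

Shan et al. (2026) and Cheng et al. (2027) identify Pareto sets from comparisons on each objective. Both use elimination over finitely many unstructured arms. To our knowledge, no finite-time guarantee was available for DSTS.

### 2.2 Multi-objective optimization

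With observed values, Paria et al. (2020) and Golovin and Zhang (2020) prove bounds of order $\sqrt{N\gamma_N}$ for random scalarizations. Zhang (2024) studies the hypervolume of the selected points. That work shows that, on some fronts, any $N$ points leave a deficit of order $N^{-1/(m-1)}$. Pareto regret is due to Drugan and Nowé (2013), and Elahi et al. (2026) study its Bayesian version with numerical rewards. Exploring a front by moving a reference point goes back to Wierzbicki (1980).

Our proofs use the posterior-matching and information arguments of Russo and Van Roy (2014, 2016). Bounding mutual information through Fisher information follows Efroimovich (1979). The change of measure in Theorem 1 has the same exponent as Gaussian reverse hypercontractivity (Borell, 1982). We prove it directly, since our posteriors are not Gaussian and our events are not product sets.

## 3 Problem setting

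**Preferences.** The design space $\mathbb X\subseteq[0,1]^d$ is compact and may be finite. The DM has $m\ge2$ latent objectives $f=(f_1,\dots,f_m)$, all to be maximized. Vector inequalities are coordinatewise, and $\mathbf 1$ is the all-ones vector.

**Feedback.** In round $n$, the algorithm shows $q\ge2$ designs $x_{n,1},\dots,x_{n,q}$. Independently for each objective $j$, the DM chooses design $i$ with probability proportional to $\exp(f_j(x_{n,i})/\lambda_j)$. The noise levels $\lambda_j>0$ are known. We write $\mathcal D_n$ for the queries and responses of the first $n$ rounds.

**Goal.** The designs shown should lie near the Pareto front and should cover it. The first requirement is measured by the Pareto regret
$$R_N=\sum_{n=1}^N\sum_{i=1}^q\Delta_f(x_{n,i}),\qquad \Delta_f(x)=\max_{x'\in\mathbb X}\min_j\,\bigl(f_j(x')-f_j(x)\bigr).$$
The second is measured by the hypervolume deficit
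$$H_N=\operatorname{vol}\{y\ge y_0:\ y\le f(x)\text{ for some }x\in\mathbb X,\text{ but for no }x\text{ shown by round }N\}.$$
The reference vector $y_0$ may be fixed or random, but does not depend on the run of the algorithm.

## 4 Dueling scalarized Thompson sampling

### 4.1 Probabilistic model

The objectives are independent Gaussian processes with arbitrary means and kernels $k_j$. Let $\bar k_j=\max_xk_j(x,x)>0$. After rescaling $f$ and the noise levels by a common factor, we may assume $\bar k_j\ge1$.

We assume that, for some $\alpha\in(0,1]$ and $\Lambda_0<\infty$,
$$\Lambda:=\max_j\sup_{x\ne x'}\frac{|f_j(x)-f_j(x')|}{\|x-x'\|_\infty^\alpha}\quad\text{satisfies}\quad \mathbf E\Lambda^2\le\Lambda_0^2. \tag{1}$$
This holds on finite domains, and for Matérn and squared exponential kernels with Hölder means. The maximum information gain (Srinivas et al., 2010) is
$$\gamma_N=\max_j\sup_{x_1,\dots,x_N}\tfrac12\log\det\bigl(I+[k_j(x_i,x_{i'})]_{i,i'}\bigr)\ \ge\ \tfrac12\log2 .$$

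Let $v_j$ be the infimum of $\operatorname{Var}(\sum_ic_if_j(x_i))$ over finite combinations with $\sum_ic_i=1$. This is the variance left in $f_j(x)$ once all differences of $f_j$ are known. It is also the largest constant for which $k_j-v_j$ is positive semidefinite. We define the **level correlation** of the prior as
$$\chi=\max_j\sqrt{1-v_j/\bar k_j}\in[0,1].$$
Thus $\chi$ is the largest multiple correlation between a value $f_j(x)$ and the differences of $f_j$.

We have $v_j>0$ exactly when the constant functions belong to the reproducing kernel Hilbert space of $k_j$ on $\mathbb X$ (Aronszajn, 1950). Hence $\chi<1$ for Matérn kernels and for nonsingular priors on finite domains. The squared exponential kernel on a cube has $\chi=1$ (Steinwart et al., 2006).

### 4.2 Sampling policy

Fix $\rho\in[0,1]$. For $\theta$ in the probability simplex, let
$$s(y;\theta)=\min_j\theta_jy_j+\rho\sum_j\theta_jy_j .$$
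For continuous $g:\mathbb X\to\mathbb R^m$, let $x_\theta(g)$ maximize $s(g(\cdot);\theta)$, with ties broken lexicographically.

In round $n$, DSTS draws $\theta_n$ uniformly from the simplex. It draws $\tilde f_{n,1},\dots,\tilde f_{n,q}$ independently from the posterior given $\mathcal D_{n-1}$, and shows $x_{n,i}=x_{\theta_n}(\tilde f_{n,i})$. This is Algorithm 1 of Astudillo et al. (2024), with exact sampling and no initial data.

### 4.3 Theoretical analysis

Probabilities and expectations include the draw of $f$ from the prior. Throughout, $N\ge2$. The theorems are proved in Appendix A.

**Theorem 1.** *Let $p\in[1/2,1)$ and suppose that $\chi\le p$. Then DSTS satisfies*
$$\mathbf E R_N\le C\,N^{p}\,\gamma_N^{1-p}\,(\log N)^{m+4},$$
*where $C$ depends only on $m,q,d,\alpha,\Lambda_0,p$ and the noise levels.*

The proof translates the true objectives so that they agree with the first posterior sample at the second design shown. If the first design is substantially dominated, then either the sample or the translated truth selects a design whose comparison with the second is still uncertain. The translated truth takes its level from one posterior draw and its differences from another. Comparing it with a genuine posterior draw produces the exponent $p$.

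The next theorem shows that DSTS really incurs this cost.

**Theorem 2.** *Fix $m=2$, $q$, $\rho$, the noise levels and $\chi_0\in(0,1]$. Let $\mathcal R_N(\chi_0)$ be the supremum of $\mathbf ER_N$ for DSTS over Gaussian priors on at most five designs in $[0,1]$ with $\chi\le\chi_0$, $\bar k_j\in[1,2]$, $\alpha=1$ and $\Lambda_0=10$. Then*
$$\lim_{N\to\infty}\frac{\log\mathcal R_N(\chi_0)}{\log N}=\max\Bigl\{\chi_0,\frac12\Bigr\}.$$
*The upper and lower bounds differ only by a power of $\log N$.*

For a fixed prior with $\chi<1$, regret above the square-root rate is confined to events of small probability. Outside such events, DSTS also covers the front.

**Theorem 3.** *Suppose that $\chi<1$ and let $\delta\in(0,1)$. There is a constant $C$, independent of $N$ and $\rho$, such that for each $N$, with probability at least $1-\delta$,*
$$R_N\le C\sqrt{N\gamma_N}\,\log N,\qquad H_N\le C\left[\sqrt{\frac{\gamma_N}{N}}\,\log N+\Bigl(\frac{\log N}{N}\Bigr)^{\frac1{m-1}}+\rho\right].$$

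The middle term of the hypervolume bound matches the covering lower bound of Zhang (2024) up to a logarithm. The last term is the bias caused by augmentation, and it is absorbed by the first if $\rho\le N^{-1/2}$. For Matérn-$\nu$ kernels with $\nu>1/2$, the bound $\gamma_N=\widetilde O(N^{d/(2\nu+d)})$ of Vakili et al. (2021) gives $R_N=\widetilde O(N^{(\nu+d)/(2\nu+d)})$.

The level correlation can be lowered without changing the model of preferences.

**Corollary 1.** *Let $f$ have any prior satisfying (1), possibly with $\chi=1$. Run DSTS with the kernels $k_j+3\bar k_j$. Equivalently, add an independent $\mathcal N(0,3\bar k_j)$ constant to objective $j$ of each posterior sample. Then $\mathbf ER_N=\widetilde O(\sqrt{N\gamma_N})$, and the conclusion of Theorem 3 holds.*

*Proof.* Add such constants to the true objectives as well, and shift $y_0$ by the same constants. This changes neither the response probabilities nor $R_N$ and $H_N$. The algorithm is now DSTS with a correctly specified prior satisfying $\chi\le1/2$. The information gain increases by at most $\max_j\frac12\log(1+3\bar k_jN)$, which is at most $3\gamma_N$, as one sees by repeating a single design $N$ times. Apply Theorems 1 and 3. ∎

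The constants in our proofs are exponential in a power of the inverse noise level. For DSTS with $\rho>0$, an exponential dependence is unavoidable.

**Theorem 4.** *Fix $m=2$, $q$ and $\rho\in(0,1]$. There are a Gaussian prior on five designs with $\chi<1/2$ and a constant $c>0$ such that, for all noise levels and all $N$,*
$$\mathbf ER_N\ge c\min\{N,\ e^{1/(2\lambda_1)}\}.$$

## 5 Conclusion

DSTS needs no reference design to approach and cover the Pareto front at the standard rates for numerical feedback. Its worst-case Bayesian regret exponent is $\max\{\chi,1/2\}$, and a constant term in the kernel reduces this to $1/2$.

Several questions remain. Theorem 2 is a worst-case statement whose hard priors depend on $N$. It does not determine the exponent of $\gamma_N$ or the rate under a particular smooth prior. The constant in Theorem 3 depends on the prior and may grow quickly as $\delta\to0$. Our analysis also assumes exact posterior samples and known hyperparameters, whereas implementations approximate both.

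## References

- Aronszajn (1950). Theory of reproducing kernels. *Trans. AMS*.
- Astudillo, Li, Tucker, Cheng, Ames, Yue (2024). Preferential multi-objective Bayesian optimization. arXiv:2406.14699.
- Ben Yahmed, Abeille, Calauzènes (2026). On the complexity of preference-based bandits. arXiv:2609.39351.
- Borell (1982). Positivity improving operators and hypercontractivity. *Math. Z.*
- Brascamp, Lieb (1976). On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *J. Funct. Anal.*
- Cheng, Lai, Xie, Huang (2027). Multi-objective dueling bandits for fixed-confidence Pareto set identification. arXiv:2612.43351.
- Dembo, Cover, Thomas (1991). Information theoretic inequalities. *IEEE Trans. Inf. Theory*.
- Drugan, Nowé (2013). Designing multi-objective multi-armed bandits algorithms: a study. *IJCNN*.
- Efroimovich (1979). Information contained in a sequence of observations. *Probl. Inf. Transm.*
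- Elahi, Kocaoglu, Ghasemi (2026). Information-theoretic analysis of multi-objective bandits. arXiv:2611.29808.
- Golovin, Zhang (2020). Random hypervolume scalarizations for provable multi-objective black box optimization. *ICML*.
- Kayal, Vakili, Toni, Shiu, Bernacchia (2025). Bayesian optimization from human feedback: near-optimal regret bounds. *ICML*.
- Lazzaro, Buffelli, Shiu, Vakili (2026). A finite time analysis of Thompson sampling for Bayesian optimization with preferential feedback. *AISTATS*.
- Lovász, Vempala (2007). The geometry of logconcave functions and sampling algorithms. *Random Struct. Algorithms*.
- Novoseller, Wei, Sui, Yue, Burdick (2020). Dueling posterior sampling for preference-based reinforcement learning. *UAI*.
- Paria, Kandasamy, Póczos (2020). A flexible framework for multi-objective Bayesian optimization using random scalarizations. *UAI*.
- Pásztor, Kassraie, Krause (2024). Bandits with preference feedback: a Stackelberg game perspective. *NeurIPS*.
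- Russo, Van Roy (2014). Learning to optimize via posterior sampling. *Math. Oper. Res.*
- Russo, Van Roy (2016). An information-theoretic analysis of Thompson sampling. *JMLR*.
- Shan, Ai, Ren (2026). Beyond scalar leaderboards: adaptive sampling for Pareto frontier identification in multi-objective LLM arenas. arXiv:2610.27447.
- Srinivas, Krause, Kakade, Seeger (2010). Gaussian process optimization in the bandit setting. *ICML*.
- Steinwart, Hush, Scovel (2006). An explicit description of the reproducing kernel Hilbert spaces of Gaussian RBF kernels. *IEEE Trans. Inf. Theory*.
- Sui, Zhuang, Burdick, Yue (2017). Multi-dueling bandits with dependent arms. *UAI*.
- Vakili, Khezeli, Picheny (2021). On information gain and regret bounds in Gaussian process bandits. *AISTATS*.
- Wierzbicki (1980). The use of reference objectives in multiobjective optimization. In *Multiple Criteria Decision Making Theory and Application*.
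- Xu, Wang, Jiang, Svetozarevic, Jones (2024). Principled preferential Bayesian optimization. *ICML*.
- Zhang (2024). Optimal scalarizations for sublinear hypervolume regret. *NeurIPS*.

## A Proofs of theoretical results

### A.1 Notation and lemmas

Since $k_j-v_j$ is a kernel, we may write $f=u+a$. Here $u_j$ is a continuous Gaussian process with kernel $k_j-v_j$, the constant $a_j$ has law $\mathcal N(0,v_j)$, and all components are independent.

Let $\mathbf P_n$ and $\mathbf E_n$ denote conditioning on $\mathcal D_{n-1}$. Put $\mu_n=\mathbf E_nf$, $B_n=\mathbf E_n\Lambda$ and $\lambda=\min_j\lambda_j$. Define
$$\sigma_n(x,x')^2=\max_j\operatorname{Var}_n\bigl(f_j(x)-f_j(x')\bigr),\qquad w_n^2=\mathbf E_n\,\sigma_n(x_{n,1},x_{n,2})^2 .$$
The letters $c,C$ denote positive constants, which may change from line to line, with the dependence allowed by the theorem being proved.

The variable $\Lambda$ is a supremum of Gaussian variables of variance at most $\Lambda_0^2$. Jensen's inequality and Gaussian concentration give, for $t\ge0$,
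$$\mathbf Ee^{tB_n}\le\mathbf Ee^{t\Lambda}\le e^{t\Lambda_0+t^2\Lambda_0^2/2}. \tag{2}$$

**Lemma 1.** *Under $\mathbf P_n$, the components $u_1,\dots,u_m,a$ are independent, and $a$ has its prior law. Let $Y$ be a finite linear combination of values of one $u_j$, with prior standard deviation $\varsigma_0$ and posterior standard deviation $\varsigma$. Then:*

1. *$\varsigma\le\varsigma_0$, and $\mathbf E_ne^{t(Y-\mathbf E_nY)}\le e^{t^2\varsigma_0^2/2}$ for all real $t$.*
2. *$\mathbf P_n(|Y-\mathbf E_nY|>t\varsigma)\le e^{1-t}$ for $t\ge0$. If $\varsigma>0$, the posterior density of $Y$ is at most $1/\varsigma$.*

*Proof.* The likelihood does not involve $a$. It is a product over $j$ of log-concave functions of finitely many values of $u_j$. This gives the first assertion.

Suppose $\varsigma_0>0$, since otherwise the claims are trivial. By Prékopa's theorem, the posterior density of $Y$ is its Gaussian prior density times a log-concave function. Any such density has variance at most $\varsigma_0^2$ (Brascamp and Lieb, 1976). The same applies to its exponential tilts, so its cumulant generating function has second derivative at most $\varsigma_0^2$. This proves the first item. The second holds for every log-concave law on the line (Lovász and Vempala, 2007, Lemmas 5.5 and 5.7). ∎

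**Lemma 2.** *There is $\beta$ with $\max\{1,\log N\}\le\beta\le C\log N$ for which the following holds. Let $\mathcal G_n$ be the set of functions $g$ with $\alpha$-Hölder constant at most $\beta$ and*
$$\|(g-\mu_n)(x)-(g-\mu_n)(x')\|_\infty\le\beta\sigma_n(x,x')+1/N\quad\text{for all }x,x'.$$
*Then $\mathbf P(f\notin\mathcal G_n)\le N^{-2}$, and the same holds for each $\tilde f_{n,i}$.*

*Proof.* Take a $\xi$-net of $\mathbb X$ with at most $(2/\xi)^d$ points. By Lemma 1, the inequality without the term $1/N$ holds on the net, except with probability $m(2/\xi)^{2d}e^{1-\beta}$. By (2), we have $\Lambda,B_n\le\beta$ except with probability $Ce^{-\beta}$.

The Hölder constant of $\mu_n$ is at most $B_n$. Also, $\sigma_n$ is a pseudometric with $\sigma_n(x,x')\le\Lambda_0\|x-x'\|_\infty^\alpha$. Passing from the net to $\mathbb X$ therefore costs at most $(4+2\Lambda_0)\beta\xi^\alpha$. Choose $\xi=N^{-C_1}$ and $\beta=(2dC_1+C_2)\log N$, taking first $C_2$ and then $C_1$ large. ∎

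**Lemma 3.** $\ \sum_{n=1}^N\mathbf E\bigl[e^{-16B_n/\lambda}w_n^2\bigr]\le C\gamma_N$.

*Proof.* We bound the mutual information $I(f;\mathcal D_N)$ from both sides.

*Lower bound.* Condition on $\mathcal D_{n-1}$ and on the query, which is conditionally independent of $f$. Let $j$ attain $\sigma=\sigma_n(x_{n,1},x_{n,2})$. Put $Y=f_j(x_{n,1})-f_j(x_{n,2})$, and let $\pi$ be the vector of choice probabilities for objective $j$. Primes denote an independent posterior copy.

By Lemma 1, $|Y-Y'|\ge\sigma/4$ with probability at least $1/2$. By Markov's inequality, $\Lambda,\Lambda'\le8B_n$ with probability at least $3/4$. In the latter case, every entry of $\pi$ and $\pi'$ is at least $e^{-8B_n/\lambda}/q$. Since $Y=\lambda_j\log(\pi_1/\pi_2)$, with probability at least $1/4$ we have
$$\|\pi-\pi'\|_1\ge\frac{\sigma\,e^{-8B_n/\lambda}}{4q\lambda_j}.$$
By Pinsker's inequality, the information in the response is at least
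$$\tfrac12\mathbf E\|\pi-\mathbf E\pi\|_1^2\ge\tfrac18\mathbf E\|\pi-\pi'\|_1^2\ge c\,\sigma^2e^{-16B_n/\lambda}.$$
By the chain rule, the sum in the lemma is at most $C\,I(f;\mathcal D_N)$.

*Upper bound.* Expand $f_j=\mathbf Ef_j+\sum_l\xi_{j,l}e_{j,l}$ with independent standard Gaussian coefficients. Let $\xi\in\mathbb R^{mM}$ collect the first $M$ coefficients of each objective, and let $e_j(x)=(e_{j,l}(x))_{l\le M}$. Let $Q$ be block diagonal with blocks $\lambda_j^{-2}\sum_{n,i}e_j(x_{n,i})e_j(x_{n,i})^\top$.

The Hessian of log-sum-exp is at most the identity. Hence the likelihood multiplied by $e^{\xi^\top Q\xi/2}$ is log-convex in $\xi$. Averaging over the remaining coefficients preserves log-convexity. The posterior density $e^{-V}$ of $\xi$ therefore satisfies $\nabla^2V\preceq I+Q$.

The first two derivatives of the log-likelihood are bounded, so integration by parts shows that the Fisher information matrix of this density is at most $I+Q$. Stam's inequality states that a density on $\mathbb R^k$ whose Fisher information has trace at most $k$ has entropy at least $\frac k2\log(2\pi e)$ (Dembo et al., 1991). Apply it to the posterior law of $(I+Q)^{1/2}\xi$ and subtract from the prior entropy. This gives
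$$I(\xi;\mathcal D_N)\le\tfrac12\mathbf E\log\det(I+Q)\le mq\max\{1,\lambda^{-2}\}\,\gamma_N.$$
The last step uses that truncation decreases kernel matrices and that $\gamma_{qN}\le q\gamma_N$. Let $M\to\infty$. ∎

For round $n$, we now write
$$\theta=\theta_n,\qquad g=\tilde f_{n,1}=u'+a',\qquad z=x_{n,2}.$$
Almost surely, all $\theta_j$ are positive. Given $\mathcal D_{n-1}$ and $\theta$, the pairs $(u,a)$ and $(u',a')$ are independent posterior draws, and they are independent of $z$. Let $F_t=\{x:\sigma_n(x,z)>t\}$. Markov's inequality gives
$$\mathbf P_n\bigl(x_\theta(f)\in F_t\bigr)=\mathbf P_n\bigl(x_\theta(g)\in F_t\bigr)\le w_n^2/t^2. \tag{3}$$
Define the translated truth
$$\hat f=f-f(z)+g(z)=u+a'+u'(z)-u(z).$$

**Lemma 4.** *Let $t\ge1/N$ and $\varepsilon=4\beta t$. Suppose that $f,g\in\mathcal G_n$ and $x_{n,1}\notin F_t$.*

1. *If $x_\theta(\hat f-2\varepsilon\mathbf1)\notin F_t$, then $\Delta_f(x_{n,1})\le3\varepsilon$.*
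2. *If $x_\theta(\hat f)\notin F_t$, then $x_{n,1}$ maximizes $s(\hat f(\cdot);\theta)$ to within $4\varepsilon$.*

*Proof.* Outside $F_t$ we have $\|\hat f-g\|_\infty\le2\beta t+2/N\le\varepsilon$. The second claim follows because $s(\cdot\,;\theta)$ is $2$-Lipschitz in the supremum norm.

For the first, put $\check f=\hat f-2\varepsilon\mathbf1$, $x=x_{n,1}$ and $x'=x_\theta(\check f)$. At both $x$ and $x'$, we have $g-3\varepsilon\mathbf1\le\check f\le g-\varepsilon\mathbf1$. Thus every $x''\in\mathbb X$ satisfies
$$s(\check f(x'');\theta)\le s(\check f(x');\theta)<s(g(x');\theta)\le s(g(x);\theta)\le s(\check f(x)+3\varepsilon\mathbf1;\theta).$$
By monotonicity, $\check f(x'')\ge\check f(x)+3\varepsilon\mathbf1$ is impossible. The functions $\check f$ and $f$ have the same differences, so the claim follows. ∎

### A.2 Proof of Theorem 1

**Step 1: Change of measure.** Condition on $\mathcal D_{n-1}$, $\theta$ and $z$. Put $\tau_j^2=v_j/(1-p^2)$. Since $\chi\le p$, we have $\tau_j^2\ge\bar k_j\ge1$, and the prior variance of $u_j(z)$ is at most $\tau_j^2-v_j=p^2\tau_j^2$. Define
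$$U=u(z)-\mu_n(z),\qquad L=g(z)-\mu_n(z),\qquad A_j=\frac{U_j}{p\tau_j},\qquad Z_j=\frac{L_j}{\tau_j}.$$
By Lemma 1, the $2m$ variables $A_j,Z_j$ are independent, and each has moment generating function at most $e^{t^2/2}$.

Let $W=\frac12(\|A\|_2^2+\|Z\|_2^2)$. Integrating the moment generating functions against a Gaussian gives $\mathbf Ee^{bW}\le(1-b)^{-m}$ for $0\le b<1$. For $\ell\ge1$, taking $b=1-1/\ell$ yields
$$\mathbf P(W>\ell)\le\ell^me^{1-\ell}. \tag{4}$$

Let $\varphi_j$ be the $\mathcal N(0,v_j)$ density. The density of $L_j$ at $l$ is $\mathbf E\varphi_j(l-U_j)$. Use $-x^2/(2v_j)\le-bx+b^2v_j/2$ with $x=l-U_j$ and $b=l/\tau_j^2$. By Lemma 1, this density is at most
$$(2\pi v_j)^{-1/2}e^{-l^2/(2\tau_j^2)}.$$

Now $\hat f-2\varepsilon\mathbf1=u+a^*$, where $a^*=L-U-2\varepsilon\mathbf1$. Given $u$, let $\mathcal L$ be the ratio of the density of $a^*$ to the density of $a$, evaluated at $a^*$. Then
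$$\log\mathcal L\le\frac12\sum_j\left[\frac{(Z_j-pA_j-2\varepsilon/\tau_j)^2}{1-p^2}-Z_j^2\right].$$
The quadratic part satisfies
$$\frac{(Z_j-pA_j)^2}{1-p^2}-Z_j^2=\frac{p^2(A_j^2+Z_j^2)-2pA_jZ_j}{1-p^2}\le\frac p{1-p}(A_j^2+Z_j^2).$$
Hence $\log\mathcal L\le p\ell/(1-p)+C(\varepsilon\sqrt\ell+\varepsilon^2)$ on $\{W\le\ell\}$. Change measure on this event, use (4) on its complement, and average over $\theta$ and $z$. By (3),
$$\mathbf P_n\bigl(x_\theta(\hat f-2\varepsilon\mathbf1)\in F_t\bigr)\le e^{p\ell/(1-p)+C(\varepsilon\sqrt\ell+\varepsilon^2)}\,\frac{w_n^2}{t^2}+\ell^me^{1-\ell}. \tag{5}$$

**Step 2: One round.** Put $\bar w_n=w_n+1/N$ and $\Delta=\Delta_f(x_{n,1})\,\mathbb 1\{f,g\in\mathcal G_n\}$. Note that $\Delta\le\beta$.

For $\bar w_n\le t\le\beta^{-2}$, take $\varepsilon=4\beta t$ and $\ell=1+2(1-p)\log(t/\bar w_n)$. Then $\varepsilon\le4/\beta$ and $\ell\le1+\log N$, so $\varepsilon\sqrt\ell+\varepsilon^2\le C$. Lemma 4, (3) and (5) give
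$$\mathbf P_n(\Delta>12\beta t)\le C(\log N)^m(\bar w_n/t)^{2-2p}.$$
This bound is trivial for $t<\bar w_n$, so it holds for all $0<t\le\beta^{-2}$. For $0<y\le\beta$, apply it with $t=y/(12\beta^3)$, for which $12\beta t\le y$. We obtain
$$\mathbf E_n\Delta\le\frac1N+C(\log N)^m\int_{1/N}^\beta\Bigl(\frac{\beta^3\bar w_n}y\Bigr)^{2-2p}dy\le C(\log N)^{m+4}\,\bar w_n^{2-2p}.$$

**Step 3: Summation.** By Hölder's inequality, Lemma 3 and (2),
$$\sum_n\mathbf Ew_n^{2-2p}\le\Bigl(\sum_n\mathbf E\bigl[e^{-16B_n/\lambda}w_n^2\bigr]\Bigr)^{1-p}\Bigl(\sum_n\mathbf Ee^{16(1-p)B_n/(p\lambda)}\Bigr)^p\le C\gamma_N^{1-p}N^p.$$
Replacing $w_n$ by $\bar w_n$ adds at most $N^{2p-1}\le N^p$.

Since $\Delta_f\le\Lambda$, Lemma 2 and Cauchy–Schwarz show that rounds with $f\notin\mathcal G_n$ or $g\notin\mathcal G_n$ contribute at most $\sqrt2\Lambda_0$ in total. By symmetry, all $q$ positions in a query have the same expected regret. ∎

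### A.3 Proof of Theorem 2

The priors in the theorem have $\gamma_N=O(\log N)$. The upper bound follows from Theorem 1 if $\chi_0<1$, and from $\mathbf ER_N\le q\Lambda_0N$ if $\chi_0=1$.

**The exponent $1/2$.** On $\{0,1\}$, let $f_j(0)=a_j$ and $f_j(1)=a_j+\xi_j/\sqrt N$, with all variables independent standard Gaussians. Here $\chi=(N+1)^{-1/2}$, which is at most $\chi_0$ for large $N$.

For $\xi\in[1,2]^2$, design $0$ has gap at least $N^{-1/2}$ under $\xi$, and design $1$ has such a gap under $-\xi$. The Hessian bound for log-sum-exp shows that the Kullback–Leibler divergence between the two laws of $\mathcal D_N$ is at most $16q/\lambda^2$. By the Bretagnolle–Huber inequality,
$$\mathbf P_\xi(x_{n,1}=0)+\mathbf P_{-\xi}(x_{n,1}=1)\ge\tfrac12e^{-16q/\lambda^2}.$$
Summing over $n$ and integrating over $\xi$ gives $\mathbf ER_N\ge c\sqrt N$.

**The exponent $\chi_0$.** Suppose $\chi_0\ge1/2$, and set
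$$\ell=\log(6qN),\qquad M=1+\sqrt{2\ell},\qquad h=\frac1M+\sqrt{(1-\chi_0)\ell},\qquad\zeta=\frac1{16M^2}.$$
Let $A,G,G'$ be independent standard Gaussians, and let $Z=-\chi_0A+\sqrt{1-\chi_0^2}\,G$. On five equally spaced designs in $[0,1]$, define
$$f_1=Z-h+P_1/M^2,\qquad f_2=M+G'+P_2,$$
where $P=(P_1,P_2)$ is given by the following table.

| Design | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| $P_1$ | $0$ | $\zeta M(A-h)$ | $-\zeta$ | $-3/4$ | $1$ |
| $P_2$ | $0$ | $\zeta/2$ | $\zeta$ | $1$ | $-3/4$ |

The objectives are independent, with $\bar k_1=\bar k_2=1$, $v_1=1-\chi_0^2$ and $v_2=1$. Thus $\chi=\chi_0$, and (1) holds with $\alpha=1$ and $\Lambda_0=10$. All differences not involving design 2 are deterministic. The posterior therefore equals the prior until design 2 is shown.

*A prior sample rarely selects design 2.* Suppose that $A\le M$ and $G'\ge1-M$. Each condition fails with probability at most $e^{-\ell}$. There are two cases in which design 2 cannot be selected.

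- If $A<h-1/M$, then design 3 is strictly better in both objectives.
- If $Z\le h-1/M$, then $f_1<0<f_2$ at all five designs, so the scalarization is linear on them. The midpoint of the vectors $P$ of designs 4 and 5 is $(1/8,1/8)$, which strictly exceeds the vector of design 2 in both coordinates.

Selecting design 2 thus requires $A+Z>2\sqrt{(1-\chi_0)\ell}$. Since $\operatorname{Var}(A+Z)=2(1-\chi_0)$, this has probability at most $e^{-\ell}$.

In total, a prior sample selects design 2 with probability at most $1/(2qN)$. The event that design 2 is not shown before round $n\le N$ therefore has probability at least $1/2$. This event is independent of the true $f$.

*A prior sample selects design 1 much more often.* Up to a positive factor and an additive constant, the scalarization is
$$S(P)=\min\{\omega P_1+b,\ P_2\}+\rho(\omega P_1+P_2), \tag{6}$$
where $\omega=\theta_1/(M^2\theta_2)$ and $b=\omega M^2(Z-h)-M-G'$.

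At $(\omega,b)=(1,0)$, design 1 scores $0$, design 3 scores $-\zeta$, and designs 4 and 5 score at most $-1/2$. If $|\omega-1|\le\zeta/8$ and $|b|\le\zeta/8$, each of these scores changes by at most $3\zeta/8$. If also $A<0$, design 2 is strictly dominated, so design 1 is selected.

The condition on $\omega$ has probability at least $c\zeta/M^2$. Given such an $\omega$ and $|G'|\le1$, the condition on $b$ places $Z$ in a subinterval of $[h,h+3/M]$ of length at least $c\zeta/M^2$. The density of $Z$ there is at least $ce^{-(1-\chi_0)\ell/2}$. Given any such $Z$, we have $A<0$ with probability at least $1/2$. Design 1 is therefore selected with probability at least
$$cM^{-8}e^{-(1-\chi_0)\ell/2}.$$

*Regret.* If the true $A$ is at least $h+1/M$, design 1 has gap at least $\zeta/2$. This has probability at least $cM^{-1}e^{-(1-\chi_0)\ell/2}$. While design 2 remains unseen, the samples are independent of the truth. Multiplying these bounds and summing over rounds gives
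$$\mathbf ER_N\ge cNM^{-11}e^{-(1-\chi_0)\ell}\ge cN^{\chi_0}(\log N)^{-6}.\qquad∎$$

### A.4 Proof of Theorem 3

For a bounded function, large offsets add nothing new to a Chebyshev scalarization. The following lemma makes this precise and replaces (5).

**Lemma 5.** *Suppose that all $v_j>0$. Fix a continuous $u$ with $\|u\|_\infty\le B$, and let $a\sim\mathcal N(0,\operatorname{diag}v)$. For every positive $\theta$, every $h\in\mathbb R^m$ and every Borel set $F\subseteq\mathbb X$,*
$$\mathbf P\bigl(x_\theta(u+a+h)\in F\bigr)\le C\,\mathbf P\bigl(x_\theta(u+a)\in F\bigr),$$
*where $C$ depends only on $B$, $m$ and $v$.*

*Proof.* Put $b=a+h$ and $t=\min_j\theta_j(b_j+B)$. Let $i$ be the minimizing index, which is almost surely unique. Set $y_j=b_j-t/\theta_j$, so that $y_i=-B$ and $y_j\ge-B$ for all $j$. Replacing $b$ by $y$ changes the scalarization by a constant, so $x_\theta(u+b)=x_\theta(u+y)$.

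Let $J=\{j:y_j\le B\}$, which contains $i$. For $j\notin J$, every design satisfies
$$\theta_j(u_j+y_j)>0\ge\theta_i(u_i+y_i).$$
Such a coordinate never attains the minimum, and $y_j$ contributes only a constant. The selected design therefore depends only on $(i,J,y_J)$.

The change of variables gives $db=\theta_i^{-1}\,dt\prod_{j\ne i}dy_j$. On the event specified by $(i,J)$, the density of $(y_j)_{j\in J\setminus\{i\}}$ is
$$\frac1{\theta_i}\int_{\mathbb R}\prod_{j\in J}\varphi_j(y_j+t/\theta_j-h_j)\prod_{j\notin J}\mathbf P(a_j>B+t/\theta_j-h_j)\,dt .$$

Let $\theta_*=\min_{j\in J}\theta_j$. Integrate the Gaussian factor belonging to $\theta_*$ and bound the other factors by their suprema. This shows that the integral is at most $C\theta_*$ for every $h$. For $h=0$, every factor is bounded below by a positive constant when $t\in[-\theta_*,0]$, so the integral is at least $c\theta_*$. The ratio of the two densities is therefore bounded. ∎

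Let $Y=\Lambda+\|u\|_\infty$ and
$$\Omega=\{Y\le B,\ \sup_n\mathbf E_nY\le B,\ \|y_0-a\|_\infty\le B\}.$$
By Doob's maximal inequality, we can choose $B\ge1$, independently of $N$ and $\rho$, so that $\mathbf P(\Omega)\ge1-\delta/3$. By Markov's inequality, it suffices to prove the stated bounds for $\mathbf E[R_N;\Omega]$ and $\mathbf E[H_N;\Omega]$.

Apply Lemma 5 to $a'$, conditionally on $u,u',\theta,z$, and then use (3). For every $\varepsilon\ge0$, this gives
$$\mathbf P_n\bigl(x_\theta(\hat f-2\varepsilon\mathbf1)\in F_t,\ \|u\|_\infty\le B\bigr)\le Cw_n^2/t^2. \tag{7}$$
Lemma 3 gives
$$\sum_n\mathbf E[w_n^2;\,B_n\le B]\le C\gamma_N. \tag{8}$$

**Pareto regret.** Define $\Delta$ as in Section A.2. For all $t\ge1/N$, Lemma 4, (3) and (7) give
$$\mathbf P_n(\Delta>12\beta t,\ \|u\|_\infty\le B)\le Cw_n^2/t^2.$$
Integration yields $\mathbf E_n[\Delta;\|u\|_\infty\le B]\le C\beta(w_n+1/N)$. Multiply by $\mathbb 1\{B_n\le B\}$, sum over $n$, and apply Cauchy–Schwarz and (8). Failures of $\mathcal G_n$ contribute a constant, as before. Hence $\mathbf E[R_N;\Omega]\le C\beta\sqrt{N\gamma_N}$.

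**Hypervolume.** Translate objective space by $-a$. On $\Omega$, the region measured by $H_N$ then lies in $K=[-B,B]^m$. Define the depth of a vector $y$ as
$$D(y)=\max_x\min_j\,(u_j(x)-y_j).$$
The function $D$ is nonincreasing and $1$-Lipschitz in the supremum norm, and $D(y+t\mathbf1)=D(y)-t$. In particular, $\{y\in K:0\le D(y)\le\eta\}$ has volume at most $C\eta$.

For a large constant $C_0$, set
$$\eta_0=C_0\Bigl[\beta\sqrt{\gamma_N/N}+(\log N/N)^{1/(m-1)}+\rho\Bigr].$$
Depths up to $\eta_0$ contribute at most $C\eta_0$. It remains to treat the layers $K_\eta=\{y\in K:\eta\le D(y)\le2\eta\}$, for $\eta=2^k\eta_0\le2B$ and $k\ge0$.

*Step 1: When a round covers $y$.* Call $\theta$ central if all $\theta_j\ge1/(2m)$. Write $\theta^{-1}$ for the vector of reciprocals, and define the tube
$$T(y,\theta)=\{-y+e+r\theta^{-1}:\ \|e\|_\infty\le\eta/(8m),\ 0\le r\le1\}.$$
Write $\hat f=u+b$, where $b=a'+u'(z)-u(z)$. Set $t=\eta/(128m\beta)\ge1/N$. Let $E_n$ be the event that some hypothesis of the second claim of Lemma 4 fails for this $t$.

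Suppose that $y\in K_\eta$, $\theta$ is central, $b\in T(y,\theta)$ and $E_n$ does not occur. Then $x_{n,1}$ maximizes $s(u(\cdot)-y+e;\theta)$ to within $\eta/(8m)$. Comparing it with a design that attains $D(y)$, on $\Omega$ we get
$$\min_j\theta_j\bigl(u_j(x_{n,1})-y_j\bigr)\ge\frac\eta{2m}-\frac{2\eta}{8m}-\frac\eta{8m}-2B\rho\ge0.$$
So round $n$ covers $y$, meaning that $u(x_{n,1})\ge y$.

*Step 2: The probability of covering.* Let $\mathcal H_n=\sigma(u,a,\mathcal D_{n-1})$, and let $\psi_n(y)$ be the probability given $\mathcal H_n$ that round $n$ covers $y$.

On $\Omega$, the conditional probability that $\theta$ is central and $\|u'\|_\infty\le2B$ is at least $2^{-m}$. Given such $\theta$ and $u'$, and given $z$, the vector $b$ is Gaussian with covariance $\operatorname{diag}v$ and mean bounded by $3B$. The tube lies in a fixed bounded set and has volume at least $c\eta^{m-1}$. Thus, on $\Omega$ and for $y\in K_\eta$,
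$$\psi_n(y)\ge c_1\eta^{m-1}-\phi_n(y),\qquad\phi_n(y)=\mathbf P\bigl(E_n,\ \theta\text{ central},\ b\in T(y,\theta)\mid\mathcal H_n\bigr).$$

*Step 3: Failures affect little volume.* Fix $b$ and a central $\theta$. Any $y$ with $b\in T(y,\theta)$ has the form $-b+e+r\theta^{-1}$. Its depth decreases at rate at least one in $r$. The requirement $y\in K_\eta$ therefore confines $r$ to an interval of length $2\eta$, and $y$ to a set of diameter $C\eta$. By Fubini's theorem,
$$\int_{K_\eta}\phi_n(y)\,dy\le C\eta^m\,\mathbf P(E_n\mid\mathcal H_n).$$

Call $y\in K_\eta$ exceptional if $\sum_n\phi_n(y)>c_1N\eta^{m-1}/2$. By Markov's inequality, Lemma 2, (3), (7) and (8), the expected exceptional volume on $\Omega$ is at most
$$\frac{C\eta}N\sum_n\mathbf P\bigl(E_n,\ \|u\|_\infty\le B,\ B_n\le B\bigr)\le\frac{C\beta^2\gamma_N}{N\eta}+\frac{C\eta}{N^2}.$$
The sum over all layers is at most $C\eta_0$.

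*Step 4: The remaining points are covered.* If $C_0$ is large, then on $\Omega$ every nonexceptional point in a layer has $\sum_n\psi_n(y)\ge\log N$. For fixed $y$, the process
$$\mathbb 1\{y\text{ is not covered by round }n\}\exp\Bigl(\sum_{k\le n}\psi_k(y)\Bigr)$$
is a supermartingale, since $(1-\psi)e^\psi\le1$. So the probability that $y$ remains uncovered while $\sum_n\psi_n(y)\ge\log N$ is at most $1/N$. Integrating over $K$ adds at most $C/N$.

Altogether, $\mathbf E[H_N;\Omega]\le C\eta_0$. ∎

### A.5 Proof of Theorem 4

Put $\kappa=\rho/(1+\rho)$ and $\zeta=\kappa/64$. Let $a_1,a_2,A$ be independent standard Gaussians, and let $f=a+P$, with $P$ as follows.

| Design | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| $P_1$ | $0$ | $\zeta(A-2)$ | $-\zeta$ | $-\kappa$ | $1+A/4$ |
| $P_2$ | $0$ | $\zeta/2$ | $\zeta$ | $1$ | $-\kappa$ |

This prior has $\chi=17^{-1/2}$. Selection is governed by (6), now with $\omega=\theta_1/\theta_2$ and $b=\omega a_1-a_2$.

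*Design 2 is never selected.* If $A<1$, design 3 is strictly better in both objectives. Suppose $A\ge1$, and write $(y_1,y_2)$ for the vector $P$ of design 2. A difference of minima is at most the largest coordinate difference. Scoring at least as well as designs 4 and 5 therefore requires
$$\omega(y_1+\kappa)\ge\kappa(1-y_2),\qquad y_2+\kappa\ge\kappa\omega(1+A/4-y_1).$$
All factors are positive. Multiply the two inequalities and use $y_1\le\kappa A/64$ and $y_2=\kappa/128$. This gives
$$(1+A/64)(1+1/128)\ge(1-1/128)(1+15A/64),$$
which is false for $A\ge1$.

*Design 1 is selected with constant probability when the sampled $A$ lies in $[-2,-1]$.* At $(\omega,b)=(9/8,0)$, design 1 scores $0$. Design 3 scores at most $-\zeta$, designs 4 and 5 score at most $-\rho/8$, and design 2 is strictly dominated. So design 1 is selected throughout a fixed neighborhood of $(9/8,0)$. Under every posterior, $(\omega,b)$ is independent of $A$ and gives this neighborhood the same positive probability.

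*The posterior keeps mass on $[-2,-1]$.* The only responses whose law depends on $A$ are those on objective 1 in queries containing design 5. Let $V_n$ be the event that a copy of design 5 wins all such comparisons before round $n$.

For $A\ge-2$, design 5 leads every other design shown by at least $1/2$. It therefore loses a given comparison with probability at most $qe^{-1/(2\lambda_1)}$. Suppose that
$$n-1\le e^{1/(2\lambda_1)}/(2q).$$
Then $\mathbf P(V_n\mid A)\ge1/2$ for $A\ge-2$. On $V_n$, the likelihood of $A$ is proportional to the product of the winning probabilities. This product is at most $1$ everywhere and at least $1/2$ on $[-2,\infty)$. The posterior mass of $[-2,-1]$ is thus at least half its prior mass.

If the true $A$ is at least $3$, design 1 has gap at least $\zeta/2$. Each round in the stated range therefore contributes a positive constant to the expected regret, and this constant does not depend on the noise levels. Summing over these rounds proves the theorem. ∎
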